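\documentclass{amsart}
\usepackage{amssymb,algorithm,algpseudocode,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Kh}{\widehat K}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Polynomial methods without inner solves]{Polynomial methods without
inner solves: Sylvester equations with a mass matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Polynomial Krylov methods solve a whole family of shifted systems, and hence a
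Sylvester equation, for the price of one linear system per right-hand side.
With a mass matrix, as in $KX+MXB=C_1C_2^\top$, one usually pays either for a
solve with $M$ at every step or for a separate iteration at every shift. We
show that neither is necessary. We construct an explicit recurrence that uses
one product with $K$ and one with $M$ per step and solves many systems
$(K+z_jM)x_j=f$ at once, provided that the shifts $z_j\ge0$ satisfy a
summability condition.

Suppose that $I\preceq M\preceq\mu I$ and $M\preceq K\preceq M+\kappa I$ with
known $2\le\mu\le\kappa$, that $B+B^\top\succeq0$, and that the right-hand side
has rank $r$. In exact arithmetic, a relative residual $\eps\le1/(r\kappa)$ is
then reached with
\[
O\big(r\sqrt\kappa\,\log(1/\eps)+r\sqrt\mu\,\log\kappa\,\log^2(1/\eps)\big)
\]
products with $K$ and $M$. For $\eps$ below an absolute constant, we prove that
this order is optimal in the worst case among all randomized algorithms. The
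upper bound extends to sectorial nonsymmetric $K$, with the square roots
replaced by a power that depends on the angle.
\end{abstract}

\maketitle

\section{Introduction}
Polynomial Krylov subspace methods have recently regained ground as solvers for
large matrix equations. Palitta, Schweitzer and Simoncini~\cite{PSS} removed
most of their orthogonalization and storage costs by sketching and truncation,
and found that they can outperform rational Krylov methods. The attraction of a
polynomial method is that it solves no large linear systems. We study whether
this advantage can be kept for the equation
\begin{equation}\label{eq:sylv}
KX+MXB=C_1C_2^\top ,
\end{equation}
where $K,M\in\R^{n\times n}$ are large, $M$ is symmetric positive definite,
$B\in\R^{n_2\times n_2}$ is given explicitly, and $C_1,C_2$ have $r$ columns.
We look for an $X$ with
\begin{equation}\label{eq:tol}
\|KX+MXB-C_1C_2^\top\|_F\le\eps\,\|C_1C_2^\top\|_F,
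\qquad\text{and write } L=\log(1/\eps).
\end{equation}

Finite element discretizations lead to~\eqref{eq:sylv}, with a stiffness matrix
$K$ and a mass matrix $M$. So does model reduction, through the Lyapunov
equation $KXM+MXK^\top=CC^\top$; see~\cite{Sim}. For diagonal $B$ and $r=1$ the
problem is the family of systems
\begin{equation}\label{eq:shifted}
(K+zM)\,x(z)=f .
\end{equation}
In this introduction we take $K$ symmetric positive definite and scale the
matrices so that
\begin{equation}\label{eq:symclass}
I\preceq M\preceq\mu I,\qquad M\preceq K\preceq M+\kappa I,
\qquad 2\le\mu\le\kappa .
\end{equation}
On a quasi-uniform mesh of width $h$, typically $\mu=O(1)$ and
$\kappa=O(h^{-2})$.

If $M=I$, one Krylov space of dimension $O(\sqrt\kappa L)$ serves all $z\ge0$
in~\eqref{eq:shifted}; see, e.g., \cite{FG,Sim}. For general $M$ this shift
invariance is lost. The usual remedy is to work with $M^{-1}K$ and to run an
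inner iteration with $M$ at every step. This is done for shifted systems
in~\cite{Sog} and for the heat equation in~\cite[Section~6]{PSS}. The standard
estimates then give $O(r\sqrt{\kappa\mu}\,L^2)$ products, also when the inner
tolerances are relaxed as in~\cite{SS}. Alternatively, one can use ADI or
rational Krylov methods with iterative inner solves~\cite{Kur}. These use on
the order of $L$ shifts in each dyadic part of the spectrum, and a small shift
costs $O(\sqrt\kappa L)$ conjugate gradient steps. Low-rank Krylov methods on
the Kronecker form~\cite{KT} multiply all columns of the iterate at each step.
Each of these estimates contains the term $r\sqrt\kappa\,L^2$, and we know of no
better one. Mass lumping with a fixed number of corrections~\cite{GP} avoids
inner solves, but it changes the solution.

Our aim is to show that the cost of the outer iteration and the cost of the
mass matrix can be added instead of multiplied. Under~\eqref{eq:symclass}, with
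$\kappa$ and $\mu$ known, we prove the following.

\begin{itemize}
\item[(i)] Let $0<\eta\le1$, and let $z_1,\dots,z_k\ge0$ satisfy
$\sum_j\sqrt{(1+z_j)/\kappa}\le\eta/(9\sqrt\mu)$. One explicit recurrence, with
one product by $K$ and one by $M$ per step, solves~\eqref{eq:shifted} for all
these shifts. For each shift the convergence exponent is within a factor
$(1+\eta)^3$ of the one in the standard bound for the method with \emph{exact}
solves with $M$ (Theorem~\ref{thm:run}). Any $k$ nonnegative shifts can be
treated with $O((\sqrt\kappa+\sqrt\mu\,k)\log(\kappa/\eps))$ products
(Theorem~\ref{thm:shifts}).

\item[(ii)] If $B+B^\top\succeq0$ and $\eps\le1/(r\kappa)$, then~\eqref{eq:tol}
is reached with
\begin{equation}\label{eq:main}
O\big(r\sqrt\kappa\,L+r\sqrt\mu\,L^2\log\kappa\big)
\end{equation}
products (Theorem~\ref{thm:upper}). The same bound holds for the Lyapunov
equation (Corollary~\ref{cor:lyap}).

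\item[(iii)] If in addition $\eps$ is below an absolute constant, no algorithm
that accesses $K$ and $M$ through products improves on the order
in~\eqref{eq:main} in the worst case over all dimensions, even with
randomization. For symmetric $B\succeq0$ the optimal number of products with
$K$ is $(\frac12+o(1))\,r\sqrt\kappa L$ whenever $\log(r\kappa)=o(L)$ and
$\sqrt\mu\,L\log\kappa=o(\sqrt\kappa)$ (Theorem~\ref{thm:lower}).
\end{itemize}

In the last regime the whole matrix equation takes asymptotically as many steps
as $r$ conjugate gradient solves with $K$ take in the worst case. We prove (i)
and (ii) more generally for sectorial nonsymmetric $K$, with an exponent
$\gamma\in[\frac12,1)$ in place of $\frac12$. Optimality is proved only for
symmetric $K$.

Several ingredients are classical. Iterations derived from a generating function
and a conformal map go back at least to~\cite{NV}, and power series solutions of
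parametrized systems underlie~\cite{JC}. Positive real functions and the bilinear
map are used to build stable explicit recursions in the theory of wave digital
filters~\cite{Fet}. Our contribution is a generating function that is a multiple
of the identity at one point, a multiple of $K+z_jM$ at many other points, and
invertible throughout a half-plane. Lower bounds of order $\sqrt\kappa L$ for
randomized algorithms and one linear system are in~\cite{DEM,Sha}; see
also~\cite{CEMMU}. Our lower bound uses the hidden Wishart argument
of~\cite{BHSW}, combined with a determinant estimate for many right-hand sides.

Section~\ref{sec:background} fixes the problem class and collects known tools.
The recurrence is derived in Section~\ref{sec:method}.
Section~\ref{sec:theory} contains the upper and lower bounds, and
Section~\ref{sec:alg} discusses the algorithm and its storage.
Section~\ref{sec:concl} concludes, and Appendix~\ref{app} proves the lower bound
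for many right-hand sides. All results refer to exact arithmetic.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the
Frobenius norm, and $W(A)=\{x^*Ax:\|x\|=1\}$ for the field of values. For
symmetric matrices, $A\preceq A'$ means that $A'-A$ is positive semidefinite.
Logarithms are natural, and fractional powers take their principal value.

\section{Background material}\label{sec:background}

\subsection{The problem class and the cost model}
For $0\le\vartheta<\pi/2$ put
\[
\Omega=\{0,1\}\cup\Big\{s\in\C\setminus\{0,1\}:
\Big|\arg\frac{s}{1-s}\Big|\le\vartheta\Big\},
\qquad q=1-\frac\vartheta\pi,\qquad \gamma=\frac1{2q}.
\]
The set $\Omega$ is the lens bounded by the two circular arcs that meet the real
axis in $0$ and $1$ at the angle $\vartheta$. It is convex, it contains $[0,1]$,
and it lies in the closed unit disk and in the sector $|\arg s|\le\vartheta$.
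Our standing assumption is
\begin{equation}\label{eq:class}
I\preceq M\preceq\mu I,\qquad
W(\Kh)\subseteq\Omega\quad\text{for }\Kh=\frac{K-M}{\kappa},
\qquad 2\le\mu\le\kappa .
\end{equation}
For $\vartheta=0$ this is~\eqref{eq:symclass}, and $q=1$, $\gamma=\frac12$. If
$W(K-M)$ lies in a sector $|\arg s|\le\vartheta'<\vartheta$, the condition on
$\Kh$ holds for every
$\kappa\ge\|K-M\|\sin\vartheta/\sin(\vartheta-\vartheta')$.

A \emph{call} takes a vector $y\in\R^n$ and returns $Ky$ and $My$. An algorithm
is given $\kappa,\mu,\vartheta$ and all data other than $K$ and $M$, and it
accesses these two matrices only through calls. Its cost is the number of calls.

For a unit vector $x$ let $s=x^*\Kh x$ and $m=x^*Mx\ge1$. Then
$x^*(K+zM)x=m\,(\kappa s/m+1+z)$ and $s/m\in\Omega$. Hence
\begin{equation}\label{eq:res}
\|(K+zM)^{-1}\|\le\frac1{\dist(-1-z,\kappa\Omega)}
\qquad\text{whenever } -1-z\notin\kappa\Omega .
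\end{equation}
In particular $(1+z)\|x(z)\|\le\|f\|$ for $z\ge0$. For such $z$ we call $x$ a
\emph{$\delta$-solution} of~\eqref{eq:shifted} if
\[
(1+z)\|x-x(z)\|\le\delta\|f\| .
\]
The norm is at most twice the numerical radius, so $\|K-M\|\le2\kappa$.
Therefore a $\delta$-solution has relative residual at most $3\kappa\delta$.
Conversely, a vector with relative residual at most $\delta$ is a
$\delta$-solution.

\subsection{Polynomial methods for one system}
Let $W(A)$ lie in a compact convex set that does not contain $0$, and let $\Phi$
map the exterior of this set conformally onto the exterior of the unit disk,
with $\Phi(\infty)=\infty$. Then $d$ steps of GMRES reduce the residual by a
factor of at most $3|\Phi(0)|^{-d}$; see~\cite{Bec}. The function
$v\mapsto-v^{2q}/(1-v^{2q})$ maps the right half-plane conformally onto the
exterior of $\Omega$ and sends $1$ to $\infty$. For the set $1+\kappa'\Omega$,
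$\kappa'>0$, it follows that $1/|\Phi(0)|=(1-v)/(1+v)\le e^{-2v}$ with
$v=(1+\kappa')^{-\gamma}$. Thus the GMRES residuals satisfy
\begin{equation}\label{eq:gmres}
\|r_d\|\le3\exp\big(-2d(1+\kappa')^{-\gamma}\big)\|r_0\|
\qquad\text{if } W(A)\subseteq1+\kappa'\Omega .
\end{equation}
If solves with $M$ were free, we could apply this to
$M^{-1/2}(K+zM)M^{-1/2}/(1+z)$ with $\kappa'=\kappa/(1+z)$. This would give the
convergence factor
\begin{equation}\label{eq:rho}
e^{-2\rho(z)d},\qquad \rho(z)=\Big(\frac{1+z}{1+z+\kappa}\Big)^{\gamma},
\end{equation}
for all $z\ge0$ simultaneously. This is the rate that we want to recover.

\subsection{Positive real functions}
A function is \emph{positive real} if it is analytic with positive real part on
$\re v>0$ and is real for $v>0$. Sums, reciprocals and positive multiples of
such functions are positive real. Their $q$th powers take values in the sector
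$|\arg w|<q\pi/2$. We identify the right half-plane with the unit disk by
\begin{equation}\label{eq:cayley}
v=\frac{1-\xi}{1+\xi},\qquad \xi=\frac{1-v}{1+v}.
\end{equation}
Harnack's inequality states that a nonnegative harmonic function $h$ on the
disk satisfies $h(\xi)\ge h(0)(1-|\xi|)/(1+|\xi|)$.

We also use von Neumann's inequality in its matrix-valued form~\cite{Pau},
transferred to the half-plane by~\eqref{eq:cayley}. If $B+B^\top\succeq0$ and
$R=[R_{ij}]$ is a rational matrix function bounded on $\re z\ge0$, then
\begin{equation}\label{eq:vN}
\big\|[R_{ij}(B)]\big\|\le\sup_{\re z\ge0}\|R(z)\| .
\end{equation}
If $B$ is symmetric, the spectral theorem gives~\eqref{eq:vN} with the supremum
taken over $z\ge0$ only.

\section{Polynomial methods without inner solves}\label{sec:method}

\subsection{An explicit recurrence}
We look for a matrix function $T(v)$ that is a linear combination of $K$, $M$
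and $I$ and has three properties. It should be a multiple of $I$ at $v=1$, so
that the Taylor coefficients of $T^{-1}f$ in $\xi$ can be computed without
solves. It should be invertible for $\re v>0$, so that this series converges in
the whole disk. Finally, it should be a multiple of $K+z_jM$ at some points
$v_j$. The first two properties hold for
\begin{equation}\label{eq:T}
T(v)=\phi_1(v)\Kh+\phi_2(v)(I-\Kh)+\phi_3(v)(M-I)+\phi_4(v)(\mu I-M)
\end{equation}
whenever
\begin{equation}\label{eq:phi}
\begin{gathered}
\phi_1,\dots,\phi_4\text{ are $q$th powers of positive real functions},\\
\phi_1(1)=\phi_2(1)=1,\qquad \phi_3(1)=\phi_4(1).
\end{gathered}
\end{equation}
Indeed, in the variable $\xi$ we then have an expansion with real coefficients,
\begin{equation}\label{eq:Texp}
T=\sum_{t\ge0}(a_t\Kh+b_tM+c_tI)\,\xi^t,\qquad a_0=b_0=0,\quad
c_0=1+(\mu-1)\phi_4(1)\ge1 .
\end{equation}
Comparing coefficients in $T\sum_ty_t\xi^t=f$ gives
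\begin{equation}\label{eq:rec}
y_0=\frac f{c_0},\qquad
y_t=-\frac1{c_0}\sum_{i=1}^t(a_i\Kh+b_iM+c_iI)\,y_{t-i}\quad(t\ge1).
\end{equation}
Step $t$ needs one new call, on $y_{t-1}$. Invertibility is part of the next
result. Note that $K$ and $M$ need not commute.

\begin{proposition}\label{prop:rec}
Assume~\eqref{eq:class} and~\eqref{eq:phi}. Then $T(v)$ is invertible for
$\re v>0$, and $\|y_t\|\le4(2t+1)\|f\|$ for all $t$. For $0<v<1$ and $d\ge1$,
\[
\Big\|T(v)^{-1}f-\sum_{t<d}\xi^ty_t\Big\|
\le\frac{8(d+1)}{v^2}\,e^{-2vd}\,\|f\| .
\]
\end{proposition}

\begin{proof}
Let $x\in\C^n$ be a unit vector, $s=x^*\Kh x$ and $m=x^*Mx$. Since $s\in\Omega$,
the numbers $s$ and $1-s$ lie in a closed convex sector with vertex $0$ and
opening $\vartheta$. This sector contains their sum $1$, and therefore also the
nonnegative numbers $m-1$ and $\mu-m$. Let $\psi$ be the angle of its bisector,
so that $|\psi|\le\vartheta/2<\pi/4$. By~\eqref{eq:T}, $e^{-i\psi}x^*T(v)x$ is a
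sum of four terms, each of which is zero or has an argument of modulus at most
$\vartheta/2+q\pi/2=\pi/2$. Its real part is thus a nonnegative harmonic
function of $\xi$, and the value at $\xi=0$ is $c_0\cos\psi\ge1/\sqrt2$.
Harnack's inequality bounds $|x^*T(v)x|$ from below, uniformly in $x$, and gives
\[
\|T(v)^{-1}\|\le\sqrt2\,\frac{1+|\xi|}{1-|\xi|}.
\]
So $T^{-1}f$ is analytic in the disk, with Taylor coefficients $y_t$. We have
$\|y_0\|\le\|f\|$. For $t\ge1$, Cauchy's estimate on $|\xi|=t/(t+1)$ yields
$\|y_t\|\le\sqrt2\,e\,(2t+1)\|f\|\le4(2t+1)\|f\|$. For $0<\xi<1$,
\[
\sum_{t\ge d}4(2t+1)\xi^t\le8(d+1)\xi^d\sum_{i\ge0}(i+1)\xi^i
=\frac{8(d+1)\xi^d}{(1-\xi)^2}.
\]
It remains to use $\xi\le e^{-2v}$ and $1-\xi\ge v$.
\end{proof}

\subsection{Choice of the coefficients}
The coefficient of $I$ in~\eqref{eq:T} has to vanish at all the points $v_j$.
To arrange this we need two positive real functions that agree at these points
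and are very different at $v=1$. They exist when the $v_j$ are close to $0$,
because a Blaschke product with such zeros is close to $1$ away from the origin.

\begin{lemma}\label{lem:filter}
Let $\eta,\tau>0$, let $v_1,\dots,v_k>0$ satisfy $2\sum_jv_j\le\tau$, and let
$0\le\lambda\le2\eta/(5\tau^2)$. Define
\begin{equation}\label{eq:g}
\beta(v)=\prod_{j=1}^k\frac{v-v_j}{v+v_j},\quad
g_0(v)=\frac1v+\frac\eta{v+\tau},\quad
g_1(v)=g_0(v)+\lambda(v+\tau)\beta(v).
\end{equation}
Then $g_0$ and $g_1$ are positive real, and $g_0(v_j)=g_1(v_j)$ for all $j$.
\end{lemma}

\begin{proof}
Only the positivity of $\re g_1$ needs a proof. Write
$g_1(v)=1/v+\lambda v+h(v)$ with
\[
h(v)=\frac\eta{v+\tau}+\lambda\big(v(\beta(v)-1)+\tau\beta(v)\big).
\]
The function $h$ is rational and bounded on $\re v\ge0$. By the minimum
principle it suffices to show that $\re h(i\omega)\ge0$ for real $\omega$.

At $v=i\omega$, the $j$th factor of $\beta$ has modulus one and differs from $1$
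by $2v_j/|i\omega+v_j|$. Hence $|\beta|=1$ and $|\omega|\,|1-\beta|\le\tau$. It
follows that $|\omega\im\beta|\le\tau$ and
$(\omega^2+\tau^2)|1-\beta|^2\le5\tau^2$. Therefore
\[
\tau\re\beta-\omega\im\beta\ge-\tau(1-\re\beta)=-\frac\tau2|1-\beta|^2
\ge-\frac52\,\frac{\tau^3}{\omega^2+\tau^2},
\]
and
\[
\re h(i\omega)=\frac{\eta\tau}{\omega^2+\tau^2}
+\lambda(\tau\re\beta-\omega\im\beta)
\ge\frac{\tau}{\omega^2+\tau^2}\Big(\eta-\frac52\lambda\tau^2\Big)\ge0 .\qedhere
\]
\end{proof}

Now fix $0<\eta\le1$ and set
\begin{equation}\label{eq:par}
\sigma=1+\eta-\frac\eta\mu,\qquad
D=\Big(\frac{\mu(1+\eta)}\eta\Big)^\gamma,\qquad
\tau=\frac{\sqrt\eta}{3D},\qquad u(v)=\frac{g_0(1)}{g_0(v)} .
\end{equation}
Then $\tau\le\frac13$ and $\mu^\gamma\le1/\tau\le6\mu^\gamma\eta^{-3/2}$. The
function $u$ increases from $0$ to $1$ on $(0,1]$. Given shifts $z_j\ge0$, we
can therefore define $v_j\in(0,1)$ by
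\begin{equation}\label{eq:nodes}
u(v_j)=u_j,\qquad u_j=\Big(\frac{1+z_j}{1+z_j+\sigma\kappa}\Big)^\gamma .
\end{equation}
With these nodes in~\eqref{eq:g} we choose
\begin{equation}\label{eq:choice}
\begin{gathered}
\lambda=\frac{g_0(1)(D^2-1)}{(1+\tau)\beta(1)},\qquad
\phi_1=u^{-q},\qquad\phi_2=u^q,\\
\phi_3=(1+\eta)\Big(\frac{g_0(1)}{g_1}\Big)^q,\qquad
\phi_4=\frac\eta\mu\,u^q .
\end{gathered}
\end{equation}
The approximate solutions are
\begin{equation}\label{eq:iter}
x_j^{(d)}=w_j\sum_{t<d}\xi_j^t\,y_t,\qquad
\xi_j=\frac{1-v_j}{1+v_j},\qquad
w_j=\frac{\sigma}{\sqrt{(1+z_j)(1+z_j+\sigma\kappa)}} .
\end{equation}

\begin{theorem}\label{thm:run}
Assume~\eqref{eq:class}, let $0<\eta\le1$, and let $z_1,\dots,z_k\ge0$ satisfy
\begin{equation}\label{eq:capacity}
\sum_{j=1}^k\rho(z_j)\le\frac\tau2 .
\end{equation}
Then all the vectors $x_1^{(d)},\dots,x_k^{(d)}$ are computed with $d-1$ calls
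in total, and
\[
(1+z_j)\,\|x(z_j)-x_j^{(d)}\|\le\frac{2^{10}}{\eta\,\rho(z_j)^3}
\exp\Big(-\frac{2\rho(z_j)\,d}{(1+\eta)^3}\Big)\|f\| .
\]
\end{theorem}

\begin{proof}
Since $1\le\sigma\le1+\eta$, we have $\rho(z_j)/(1+\eta)\le u_j\le\rho(z_j)$.
For $0<v\le1$,
\[
\frac{u(v)}v=\frac{1+\eta/(1+\tau)}{1+\eta v/(v+\tau)}\in[1,1+\eta].
\]
Together these give
\begin{equation}\label{eq:vj}
\rho(z_j)/(1+\eta)^2\le v_j\le\rho(z_j),
\end{equation}
and so $2\sum_jv_j\le\tau$. Next, $\beta(1)\ge1-2\sum_jv_j\ge1-\tau$ and
$g_0(1)\le2$. Hence
\[
0\le\lambda\le\frac{2D^2}{1-\tau^2}\le\frac94D^2=\frac\eta{4\tau^2},
\]
and Lemma~\ref{lem:filter} applies. The value of $\lambda$ makes
$g_1(1)=D^2g_0(1)$. As $2q\gamma=1$, we get
$\phi_3(1)=(1+\eta)D^{-2q}=\eta/\mu=\phi_4(1)$. Thus~\eqref{eq:phi} holds.

At $v_j$ we have $g_1=g_0$, so $\phi_3(v_j)=(1+\eta)u_j^q$. The coefficient
$\phi_2-\phi_3+\mu\phi_4$ of $I$ in~\eqref{eq:T} then vanishes, and the
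coefficient $\phi_3-\phi_4$ of $M$ equals $\sigma u_j^q$. By~\eqref{eq:nodes},
$u_j^{-q}-u_j^q=\kappa w_j$ and $\sigma u_j^q=(1+z_j)w_j$. Therefore
\[
T(v_j)=w_j\big(\kappa\Kh+(1+z_j)M\big)=w_j\,(K+z_jM),
\]
that is, $x(z_j)=w_jT(v_j)^{-1}f$. Since $(1+z_j)w_j\le2$,
Proposition~\ref{prop:rec} gives
\[
(1+z_j)\|x(z_j)-x_j^{(d)}\|\le16(d+1)v_j^{-2}e^{-2v_jd}\|f\|
\le\frac{16}{\eta v_j^3}\,e^{-2v_jd/(1+\eta)}\|f\| .
\]
In the last step we used $\eta v_j(d+1)\le e^{\eta v_jd}$ and
$2-\eta\ge2/(1+\eta)$. The lower bound in~\eqref{eq:vj} completes the proof.
\end{proof}

\section{Theoretical investigation}\label{sec:theory}
We first remove the restriction~\eqref{eq:capacity}, then pass to matrix
equations, and finally prove optimality in the symmetric case.

\subsection{Arbitrary sets of nonnegative shifts}

\begin{theorem}\label{thm:shifts}
Assume~\eqref{eq:class}. Let $0<\eta\le1$, $0<\delta<1$ and
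$0\le z_1\le\dots\le z_k$. Then $\delta$-solutions of~\eqref{eq:shifted} for all
$z_j$ can be computed with at most
\[
\Big(\frac{(1+\eta)^3}{2\rho(z_1)}+96\,\eta^{-3/2}\mu^\gamma k\Big)\,\ell
\quad\text{calls},\qquad \ell=\log\frac{2^{13}\kappa^3}{\eta\delta}.
\]
\end{theorem}

\begin{proof}
First let $z$ be a shift with $\rho(z)>\tau/4$. As $\Omega$ is convex and
contains $[0,1]$,
\[
W(K+zM)\subseteq\kappa\Omega+(1+z)[1,\mu]\subseteq(1+z)(1+\kappa'\Omega),
\qquad\kappa'=\frac\kappa{1+z}+\mu .
\]
Here $(1+\kappa')^\gamma\le1/\rho(z)+\mu^\gamma\le5/\tau$. By~\eqref{eq:gmres},
GMRES finds a $\delta$-solution with at most $3\ell/\tau$ calls.

Go through the remaining shifts in increasing order, and cut them into
consecutive groups that are as long as~\eqref{eq:capacity} permits. Run the
recurrence once for each group. We have $\rho(z)\ge1/(2\kappa)$ for $z\ge0$. By
Theorem~\ref{thm:run}, a group with smallest shift $z$ therefore needs at most
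$(1+\eta)^3\ell/(2\rho(z))$ calls. For the first group this is the first term of
the bound.

Suppose that a group has $k'$ members and is not the last one. Its values of
$\rho$ sum to more than $\tau/4$, since otherwise the next shift could have been
added. As $\rho$ is increasing, the smallest shift $z$ of the next group has
$\rho(z)>\tau/(4k')$. The next group thus needs at most $16k'\ell/\tau$ calls.
Altogether, everything except the first group costs at most $16k\ell/\tau$, and
$16/\tau\le96\,\eta^{-3/2}\mu^\gamma$.
\end{proof}

A moderate number of shifts determines $x(z)$ on the whole half-line.

\begin{corollary}\label{cor:all}
Assume~\eqref{eq:class}, and let $0<\eta\le1$ and $0<\delta\le\frac12$. Let
$\nu=O(\log(1/\delta))$ be the least positive integer with
$24(\nu+1)2^{-\nu}\le\delta$, and let $k=\nu\,(\lceil\log_2(4\kappa)\rceil+1)$.
With at most
\begin{equation}\label{eq:N1}
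\Big(\frac{(1+\eta)^3}2(1+\kappa)^\gamma+96\,\eta^{-3/2}\mu^\gamma k\Big)
\log\frac{2^{14}\nu\kappa^3}{\eta\delta}
\end{equation}
calls one can compute $k$ vectors such that, for every $z\ge0$, an explicitly
known linear combination of them is a $\delta$-solution of~\eqref{eq:shifted}.
\end{corollary}

\begin{proof}
Put $\zeta=1+z$, $F(\zeta)=\zeta\,x(\zeta-1)$ and
$J=\lceil\log_2(4\kappa)\rceil$. Cover $[1,\infty)$ by the intervals
$\zeta\in[2^i,2^{i+1}]$, $0\le i<J$, and by the interval
$1/\zeta\in[0,2^{-J}]$, on which we use $1/\zeta$ as the variable. For each
interval consider the region bounded by its Bernstein ellipse with parameter
$2$. In the first $J$ regions $|\zeta|\le3\re\zeta$, and in the last one
$|\zeta|\ge2\kappa$. By~\eqref{eq:res}, $F$ is analytic and bounded by $3\|f\|$
in all of them. Its Chebyshev series, truncated at degree $\nu-1$, therefore has
an error of at most $12\cdot2^{-\nu}\|f\|$ on each interval
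\cite[Chapter~8]{Tre}.

Use Theorem~\ref{thm:shifts} to compute $\delta/(2\nu)$-solutions at the $\nu$
Chebyshev zeros of each interval, and interpolate the resulting approximate
values of $F$. The Lebesgue constant is at most $1+\frac2\pi\log\nu\le\nu$; see
\cite{Riv}. The error is thus at most
$\big(12(\nu+1)2^{-\nu}+\delta/2\big)\|f\|\le\delta\|f\|$.
\end{proof}

\begin{remark}
Let $\varphi(t)=\int_0^\infty(t+z)^{-1}\,d\varpi(z)$ be a Stieltjes function,
with a positive measure $\varpi$; an example is $\varphi(t)=t^{-1/2}$.
Integrating the approximation of Corollary~\ref{cor:all} against $\varpi$ gives
$\varphi(M^{-1}K)M^{-1}f$ with an error of at most $\delta\varphi(1)\|f\|$ and
with no further calls.
\end{remark}

\subsection{Convergence analysis for Sylvester and Lyapunov equations}

\begin{theorem}\label{thm:upper}
Assume~\eqref{eq:class}, $B+B^\top\succeq0$ and $0<\eps\le1/(r\kappa)$. A
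deterministic algorithm achieves~\eqref{eq:tol} with at most
\[
C_\vartheta\,r\big(\kappa^\gamma L+\mu^\gamma L^2\log\kappa\big)
\]
calls, where $C_\vartheta$ depends only on $\vartheta$. If $B$ is symmetric,
then $(\frac12+o(1))\,r\kappa^\gamma L$ calls suffice along any sequence of
parameters with $\log(r\kappa)=o(L)$ and
$\mu^\gamma L\log\kappa=o(\kappa^\gamma)$.
\end{theorem}

\begin{proof}
By the singular value decomposition, write $C_1C_2^\top=\sum_{i=1}^rf_ih_i^\top$
with $\|h_i\|=1$ and $\sum_i\|f_i\|\le\sqrt r\,\|C_1C_2^\top\|_F$. Apply
Corollary~\ref{cor:all} to each $f_i$, with a $\delta$ to be chosen below. Let
the columns of $U$ be an orthonormal basis for the span of the $rk$ resulting
vectors, and let $\Pi=UU^\top$. At most $rk$ further calls give $KU$ and $MU$.
The algorithm returns the matrix $X=UY$ of smallest residual. It suffices to
bound the residual of $\Pi X_*$, where $X_*$ is the exact solution.

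Consider one term $fh^\top$, and put $p(z)=(1+z)(I-\Pi)x(z)$. By construction
$\|p(z)\|\le\delta\|f\|$ for $z\ge0$. Let $\alpha=\pi/4-\vartheta/2>0$. If
$|\arg z|\le\pi/2+\alpha$, then $|\arg(-1-z)|\ge\vartheta+\alpha$,
and~\eqref{eq:res} gives $\|p(z)\|\le\|f\|/\sin\alpha$. We apply the three-lines
theorem in the variable $\log z$, above and below the real axis. It yields
\[
\|p(z)\|\le\delta_1\|f\|\quad\text{for }\re z\ge0,\qquad
\delta_1=\frac{\delta^{\,2\alpha/(\pi+2\alpha)}}{\sin\alpha}.
\]
If $B$ is symmetric, only $z\ge0$ matters in~\eqref{eq:vN}, and we set
$\delta_1=\delta$ instead.

Substitute $B$ for $z$ in the identity~\eqref{eq:shifted}. This shows that the
solution for the right-hand side $fh^\top$ has the rows $h^\top x_l(B)$, where
$x_l(z)$ is the $l$th component of $x(z)$. After multiplication by $I-\Pi$ on
the left and by $I+B$ on the right, the rows are $h^\top p_l(B)$. The Frobenius
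norm of this matrix is $\|h^\top[p_1(B),\dots,p_n(B)]\|$, which is at most
$\delta_1\|f\|\|h\|$ by~\eqref{eq:vN}. Sum over the $r$ terms and use
$\|(I+B)^{-1}\|\le1$. For $\Delta=(I-\Pi)X_*$ this gives
\begin{equation}\label{eq:Delta}
\|\Delta\|_F\le\|\Delta(I+B)\|_F\le\delta_1\sum_i\|f_i\|\|h_i\| .
\end{equation}
The residual of $\Pi X_*$ therefore has norm
\[
\|(K-M)\Delta+M\Delta(I+B)\|_F\le3\kappa\sqrt r\,\delta_1\|C_1C_2^\top\|_F .
\]

Choose $\delta$ so that $3\kappa\sqrt r\,\delta_1=\eps$. Then
$\log(1/\delta)=O(L)$ and $k=O(L\log\kappa)$, with constants that depend on
$\vartheta$. The first claim follows from~\eqref{eq:N1} with $\eta=1$. Under the
hypotheses of the second claim, and for fixed $\eta$, the logarithm
in~\eqref{eq:N1} is $(1+o(1))L$. Moreover $\kappa\to\infty$ and
$\mu^\gamma k=o(\kappa^\gamma)$. The number of calls is thus at most
$(\frac12(1+\eta)^3+o(1))\,r\kappa^\gamma L$, and we let $\eta$ tend to zero
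slowly.
\end{proof}

\begin{corollary}\label{cor:lyap}
Assume~\eqref{eq:class}, and let $C\in\R^{n\times r}$ and
$0<\eps\le1/(r\kappa)$. The equation $KXM+MXK^\top=CC^\top$ can be solved to
relative residual $\eps$ in the Frobenius norm with at most
$C'_\vartheta\,r(\kappa^\gamma L+\mu^\gamma L^2\log\kappa)$ calls, where
$C'_\vartheta$ depends only on $\vartheta$.
\end{corollary}

\begin{proof}
Write $CC^\top=\sum_if_ih_i^\top$ and construct $U$ as above; the construction
does not involve $B$. The exact solution $X_*$ is symmetric, and $X_*M^{1/2}$
solves~\eqref{eq:sylv} with $B=M^{-1/2}K^\top M^{-1/2}$ and right-hand side
$\sum_if_i(M^{-1/2}h_i)^\top$. Here $B+B^\top\succeq0$ and $\|M^{-1/2}\|\le1$.
So~\eqref{eq:Delta} gives
\[
\|X_*-\Pi X_*\Pi\|_F\le2\|(I-\Pi)X_*\|_F\le2\sqrt r\,\delta_1\|CC^\top\|_F .
\]
Since $2\|K\|\|M\|\le6\kappa^2$, it suffices to take
$\delta_1=\eps/(12\kappa^2\sqrt r)$ and to return the matrix $UYU^\top$ of
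smallest residual.
\end{proof}

\begin{example}
The Crank--Nicolson discretization of the heat equation in
\cite[Section~6]{PSS} reads $KXB_1+MXB_2=c_1c_2^\top$. Multiplication by
$B_1^{-1}$ gives~\eqref{eq:sylv}, where $B=B_2B_1^{-1}$ is a positive multiple
of $(I-S)(I+S)^{-1}$ and $S$ is the lower shift matrix. As $\|S\|\le1$, we have
$B+B^\top\succeq0$. On a quasi-uniform mesh of width $h$, and for
$\eps\le1/\kappa$, Theorem~\ref{thm:upper} gives $O(h^{-1}L+L^2\log(1/h))$
products for any number of time steps. The standard estimate for the method with
inner solves is $O(h^{-1}L^2)$.
\end{example}

\subsection{Optimality in the symmetric case}
Let $N_*=N_*(\kappa,\mu,r,\eps)$ be the least $N$ for which some randomized
algorithm with at most $N$ calls achieves~\eqref{eq:tol} with probability at
least $\frac12$ on every problem, of any size, with~\eqref{eq:symclass} and
symmetric $B\succeq0$.

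Both terms in~\eqref{eq:main} are forced by the cost of a linear system with
many right-hand sides. For $\chi>1$ put $\theta=(\sqrt\chi-1)/(\sqrt\chi+1)$, so
that $\log(1/\theta)\le2/(\sqrt\chi-1)$. Let
\[
A=\Gamma^\top\Gamma/n',\qquad
\Gamma\in\R^{n'\times n}\text{ standard Gaussian},\qquad
n'=\lceil n/\theta^2\rceil,
\]
and let $E$ consist of the first $p$ columns of $I_n$. As $n\to\infty$ with $p$
fixed, the extreme eigenvalues of $A$ tend to $(1\pm\theta)^2$ in
probability~\cite{DS}, so its condition number tends to $\chi$. Also
$E^\top A^{-1}E\to(1-\theta^2)^{-1}I_p$ in probability, because
$n'(E^\top A^{-1}E)^{-1}$ is a Wishart matrix with $n'-n+p$ degrees of freedom
\cite[Section~3.2]{Mui}. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:rhs}
Fix $\chi>1$, $p$ and $N$. For each $n$ let $X\in\R^{n\times p}$ be the output
of a randomized algorithm that uses at most $N$ products with $A$. With
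probability tending to one as $n\to\infty$,
\[
\|E-AX\|_F\ge\frac{\sqrt p}{2\chi^{1/4}}\;\theta^{N/p+1}.
\]
\end{lemma}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C,\eps_0>0$ such that
\[
c\,r\big(\sqrt\kappa\,L+\sqrt\mu\,L^2\log\kappa\big)\le N_*\le
C\,r\big(\sqrt\kappa\,L+\sqrt\mu\,L^2\log\kappa\big)
\]
whenever $2\le\mu\le\kappa$ and $0<\eps\le\min\{\eps_0,1/(r\kappa)\}$. Along any
sequence of parameters with $\log(r\kappa)=o(L)$ and
$\sqrt\mu\,L\log\kappa=o(\sqrt\kappa)$,
\[
N_*=\big(\tfrac12+o(1)\big)\,r\sqrt\kappa\,L .
\]
\end{theorem}

\begin{proof}
The upper bounds are contained in Theorem~\ref{thm:upper}. For the lower bounds,
take an algorithm with $N=N_*$ calls. We give two random problems on which each
call can be simulated by one product with $A$. Both satisfy~\eqref{eq:symclass}
with probability tending to one. For large $n$, success of the algorithm and the
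conclusion of Lemma~\ref{lem:rhs} then occur together with probability at least
$\frac12-o(1)$.

\emph{The first term.} Take $\chi=\kappa$, $p=r$, $M=I$, $B=0$, $C_1=E$ and
$C_2=I_r$. Let $K$ be a fixed multiple of $A$ whose limiting spectrum lies in
the open interval $(1,1+\kappa)$. The lemma gives
$\theta^{N/r+1}\le2\kappa^{1/4}\eps$. Hence, for small $\eps_0$,
\[
\frac Nr\ge\frac{\sqrt\kappa-1}2\big(L-\log(2\kappa^{1/4})\big)-1 .
\]
Since $L\ge\log\kappa$, this proves the first term of the lower bound. It also
proves the asymptotic formula. Only products with $K$ were counted here.

\emph{The second term.} Take $\chi=3\mu/4$ and $M=\frac87(1-\theta)^{-2}A$. The
limiting spectrum of $M$ is $[\frac87,\frac67\mu]$, and
$\log(1/\theta)\le13/\sqrt\mu$. Put
\[
m=\Big\lceil\frac{L\log\kappa}{2000}\Big\rceil,\qquad p=mr,\qquad
h=\frac{\log\kappa}{8m},\qquad\zeta_j=e^{(j-1)h}\in[1,\kappa^{1/8}]
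\quad(1\le j\le m).
\]
We have $S:=E^\top M^{-1}E\to sI_p$ with $s=7/(8\sqrt\chi)\ge\mu^{-1/2}$. Let
$Z=\diag(\zeta_j)\otimes I_r$, let $\mathbf 1\in\R^m$ be the vector of ones, and
define
\[
K=M+s^{-1}EZE^\top,\qquad B=Z-I,\qquad
C_2=\mathbf 1\otimes I_r,\qquad C_1=EC_2 .
\]
Then $0\preceq K-M\preceq\kappa I$, $B\succeq0$ and
$\|C_1C_2^\top\|_F=m\sqrt r$. The exact solution is $X_*=M^{-1}EH$, where $H$
solves $s^{-1}ZSH+HZ=C_2C_2^\top$. As $n\to\infty$,
\[
H\to H_0=\mathcal C\otimes I_r\quad\text{in probability},\qquad
\mathcal C=\Big[\frac1{\zeta_i+\zeta_j}\Big]_{i,j=1}^m .
\]
The matrix $\mathcal C$ is positive definite. Cauchy's determinant formula and
the integral $\int_0^\infty\log\coth(t/2)\,dt=\pi^2/4$ give
\[
(\mathcal C^{-1})_{jj}=2\zeta_j\prod_{i\ne j}\coth^2\frac{|i-j|h}2
\le2\zeta_j\exp\Big(4\sum_{l\ge1}\log\coth\frac{lh}2\Big)
\le2\kappa^{1/8}e^{\pi^2/h}.
\]
Bounding the norm of $\mathcal C^{-1}$ by its trace, we get
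$\|H_0^{-1}\|\le2m\kappa^{1/8}e^{\pi^2/h}$.

Let $X$ satisfy~\eqref{eq:tol}, and put $\Delta=X-X_*$. The residual is
$R=(K-M)\Delta+M\Delta Z$. Its Frobenius inner product with $\Delta$ is at least
$\|M^{1/2}\Delta\|_F^2$ and at most $\|R\|_F\|M^{1/2}\Delta\|_F$. Hence
$\|M\Delta\|_F\le\sqrt\mu\,\|R\|_F$, and
\[
\|MXH_0^{-1}-E\|_F\le\|M\Delta\|_F\|H_0^{-1}\|+o(1)
\le2m^2\sqrt{r\mu}\,\kappa^{1/8}e^{\pi^2/h}\eps+o(1).
\]
Thus the algorithm has solved a system with $M$ and $mr$ right-hand sides.
Lemma~\ref{lem:rhs} and $\mu\le\kappa$ yield
\[
\theta^{N/(mr)+1}\le4m^{3/2}\kappa^{7/8}e^{\pi^2/h}\,e^{-L}.
\]
For small $\eps_0$ we have $m\le L^2$. Also $\kappa\le e^L$ and
$\pi^2/h\le L/25+114$. The right-hand side is therefore at most $e^{-L/16}$ if
$\eps_0$ is small enough. It follows that $N\ge mr\,(\sqrt\mu\,L/208-1)$, which
gives the second term.
\end{proof}

In particular, for fixed $\kappa$, $\mu$ and $r$, the best worst-case residual
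after $N$ calls is $\exp(-\Theta(\sqrt N))$ as $N\to\infty$. The mass matrix
does rule out linear convergence in this limit. However, the term responsible
for this dominates only when $L\log\kappa$ exceeds $\sqrt{\kappa/\mu}$.

\section{The algorithm}\label{sec:alg}
Algorithm~\ref{alg} summarizes one run of the recurrence. To
solve~\eqref{eq:sylv}, one takes the shifts of Corollary~\ref{cor:all}, groups
them as in the proof of Theorem~\ref{thm:shifts}, and minimizes the residual
over the span of the computed vectors. After a QR factorization of
$[KU,MU,C_1]$, the size of this least squares problem is independent of $n$.

\begin{algorithm}[t]
\caption{Solution of $(K+z_jM)x_j=f$ without inner solves}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $f$; $\kappa,\mu,\vartheta$ as in~\eqref{eq:class};
$0<\eta\le1$; shifts satisfying~\eqref{eq:capacity}; $d\ge1$
\Statex \textbf{Output:} $x_1^{(d)},\dots,x_k^{(d)}$
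\State Compute $v_j$ from~\eqref{eq:nodes}, and $\xi_j,w_j$ from~\eqref{eq:iter}
\State Compute the scalars $a_t,b_t,c_t$ in~\eqref{eq:Texp}, for $t<d$,
from~\eqref{eq:choice}
\State Set $y_0=f/c_0$ and $x_j=w_jy_0$ for $j=1,\dots,k$
\For{$t=1,\dots,d-1$}
\State Compute $Ky_{t-1}$ and $My_{t-1}$
\State Form $y_t$ by~\eqref{eq:rec}
\State Set $x_j=x_j+w_j\xi_j^ty_t$ for $j=1,\dots,k$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{table}[t]
\centering
\begin{tabular}{|l|c|}
\hline
Method & Order of the number of products\\
\hline
Krylov for $M^{-1}K$, inner CG & $r\sqrt{\kappa\mu}\,L^2$\\
ADI or rational Krylov, inner CG & $r\sqrt\kappa\,L^2+r\sqrt\mu\,L^2\log\kappa$\\
Theorem~\ref{thm:upper} & $r\sqrt\kappa\,L+r\sqrt\mu\,L^2\log\kappa$\\
\hline
Lower bound, Theorem~\ref{thm:lower} & $r\sqrt\kappa\,L+r\sqrt\mu\,L^2\log\kappa$\\
\hline
\end{tabular}
\medskip
\caption{Products with $K$ and $M$ under the hypotheses of
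Theorem~\ref{thm:lower}. The first two rows are the standard upper estimates for
these methods.}\label{tab}
\end{table}

Algorithm~\ref{alg} uses no inner products. Its iterates are accumulated as the
$y_t$ are produced, so it needs no second pass. For $\vartheta=0$ the functions
$\phi_i$ are rational of degree $O(k)$. Multiplying $T\sum_ty_t\xi^t=f$ by their
common denominator turns~\eqref{eq:rec} into a recurrence with $O(k)$ terms. A
run then stores $O(k)$ vectors and performs $O(k)$ vector operations per step,
which is the order already needed to hold and update $k$ iterates. In this case
MINRES can replace GMRES for the large shifts, and the whole method
for~\eqref{eq:sylv} stores $O(rL\log\kappa)$ vectors of length $n$. For
$\vartheta>0$ the recurrence involves all previous vectors. Table~\ref{tab}
compares the numbers of products.

The recurrence~\eqref{eq:rec} amplifies local errors only polynomially. By
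Proposition~\ref{prop:rec}, the $t$th Taylor coefficient of $T^{-1}$ has norm at
most $4(2t+1)$. If each coefficient equation in $T\sum_ty_t\xi^t=f$ holds up to
an error of norm at most $\delta$, then $y_t$ changes by at most
$4(t+1)^2\delta$. This is not a full rounding error analysis, and it does not
cover the shortened recurrence.

\section{Conclusions}\label{sec:concl}
A polynomial method for a Sylvester equation with a mass matrix does not need a
solve with that matrix at every step. Given spectral bounds, an explicit
recurrence treats many nonnegative shifts of the pencil at once, at nearly the
rate that exact solves would guarantee. For symmetric problems and small
tolerances this determines the worst-case number of products up to an absolute
constant. It is the cost of $r$ solves with $K$ plus the cost of
$O(r\log\kappa\log(1/\eps))$ solves with $M$.

These are results on the number of products. We have not optimized the constants
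or tested the method numerically, and we make no claim about running times. A
matching lower bound for nonsymmetric $K$ remains open, as does a version that
needs no spectral bounds. For the latter, one could try to apply the sketched
projection of~\cite{PSS} to the vectors $y_t$.

\appendix
\section{Linear systems with many right-hand sides}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:rhs}]
We condition on the random choices of the algorithm, so that it becomes
deterministic. We let it also multiply the $p$ columns of $X$. After
orthogonalizing its queries, and adding queries if necessary, we may assume that
it multiplies exactly $N'=N+p$ orthonormal vectors $v_1,\dots,v_{N'}$ and that
their span contains the columns of $X$. Below, $o(1)$ means convergence to zero
in probability as $n\to\infty$. This convergence is uniform over all algorithms.

Define the Cholesky vectors and the Schur complements by
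\[
A_0=A,\qquad l_j=\frac{A_{j-1}v_j}{(v_j^\top A_{j-1}v_j)^{1/2}},\qquad
A_j=A_{j-1}-l_jl_j^\top .
\]
The matrix $A_j$ annihilates $v_1,\dots,v_j$, so
$Av_j=\sum_{i\le j}l_il_i^\top v_j$. In particular, $v_j$ is determined by
$l_1,\dots,l_{j-1}$.

As in~\cite{BHSW}, we claim that, given $l_1,\dots,l_{j-1}$, the matrix
$A_{j-1}$ is distributed as $\Gamma_j^\top\Gamma_j/n'$, where $\Gamma_j$ has
$n'-j+1$ independent standard Gaussian rows in $\{v_1,\dots,v_{j-1}\}^\perp$.
This holds for $j=1$. Suppose that it holds for $j$, and put $a=\Gamma_jv_j$.
Then
\[
l_j=\frac{\|a\|v_j+w}{\sqrt{n'}},\qquad
A_j=\frac1{n'}\Gamma_j^\top\Big(I-\frac{aa^\top}{\|a\|^2}\Big)\Gamma_j,
\qquad w=(I-v_jv_j^\top)\frac{\Gamma_j^\top a}{\|a\|}.
\]
The vector $a$ is independent of $\Gamma_j(I-v_jv_j^\top)$. By rotational
invariance, $w$ is standard Gaussian in $\{v_1,\dots,v_j\}^\perp$, and $A_j$ is
independent of $l_j$ and has the claimed distribution.

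Let $g_j$ be the normalized component of $l_j$ orthogonal to the columns of $E$,
to $v_1,\dots,v_j$ and to $l_1,\dots,l_{j-1}$. These vectors span a space of
bounded dimension that is fixed before $w$ is drawn. Since $\|a\|^2/n'\to1$ and
$\|w\|^2/n'\to\theta^2$, we have $l_j=v_j+\theta g_j+o(1)$.

Collect the vectors $v_j$, $g_j$ and $l_j$ in matrices $V$, $G$ and $\Lambda$.
The matrix $Q=[E,G]$ has orthonormal columns, $Y=G^\top V$ is strictly upper
triangular, and
\[
U:=G^\top\Lambda=Y+\theta I+o(1),\qquad P:=E^\top\Lambda=E^\top V+o(1).
\]
In particular $\det U=\theta^{N'}+o(1)$. From
$V^\top EE^\top V+Y^\top Y\preceq I$ we get
\[
(Y+\theta I)^\top(Y+\theta I)+(1-\theta^2)V^\top EE^\top V
\preceq(I+\theta Y)^\top(I+\theta Y).
\]
The right-hand side has determinant one. Hence
\begin{equation}\label{eq:det}
\det\big(U^\top U+(1-\theta^2)P^\top P\big)\le1+o(1).
\end{equation}

Let $R=E-AX$ and $H=PU^{-1}$. The matrix $[I,-H]\,Q^\top$ annihilates $\Lambda$
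and maps $E$ to $I_p$. The columns of $AX$ lie in the range of $\Lambda$, so
$[I,-H]\,Q^\top R=I_p$. The Cauchy--Binet formula and the Cauchy--Schwarz
inequality give
\[
1\le\det(I_p+HH^\top)\,\det(R^\top R).
\]
Moreover, by~\eqref{eq:det},
\begin{align*}
(1-\theta^2)^p\det(I_p+HH^\top)
&\le\det\big(I_{N'}+(1-\theta^2)H^\top H\big)\\
&=\frac{\det\big(U^\top U+(1-\theta^2)P^\top P\big)}{(\det U)^2}
\le\frac{1+o(1)}{\theta^{2N'}} .
\end{align*}
The inequality between the arithmetic and geometric means now yields
\[
\|R\|_F^2\ge p\,\det(R^\top R)^{1/p}\ge(1-o(1))\,p\,(1-\theta^2)\,\theta^{2N'/p}.
\]
Since $1-\theta^2\ge\chi^{-1/2}$ and $N'/p=N/p+1$, the lemma follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bec} B. Beckermann, \emph{Image num\'erique, GMRES et polyn\^omes de
Faber}, C. R. Math. Acad. Sci. Paris \textbf{340} (2005), 855--860.

\bibitem{BHSW} M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth,
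\emph{The gradient complexity of linear regression}, Conference on Learning
Theory, 2020; arXiv:1911.02212.

\bibitem{CEMMU} C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, and
J. Urschel, \emph{A new angle on matrix-vector complexity}, arXiv:2611.31955,
2026.

\bibitem{DS} K. R. Davidson and S. J. Szarek, \emph{Local operator theory,
random matrices and Banach spaces}, Handbook of the Geometry of Banach Spaces,
Vol.~I, North-Holland, 2001, pp.~317--366.

\bibitem{DEM} M. Derezi\'nski, E. N. Epperly, and R. A. Meyer, \emph{The
matrix-vector complexity of $Ax=b$}, arXiv:2602.04842, 2026.

\bibitem{Fet} A. Fettweis, \emph{Wave digital filters: theory and practice},
Proc. IEEE \textbf{74} (1986), 270--327.

\bibitem{FG} A. Frommer and U. Gl\"assner, \emph{Restarted GMRES for shifted
linear systems}, SIAM J. Sci. Comput. \textbf{19} (1998), 15--26.

\bibitem{GP} J.-L. Guermond and R. Pasquetti, \emph{A correction technique for
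the dispersive effects of mass lumping for transport problems}, Comput. Methods
Appl. Mech. Engrg. \textbf{253} (2013), 186--198.

\bibitem{JC} E. Jarlebring and S. Correnty, \emph{Infinite GMRES for
parameterized linear systems}, SIAM J. Matrix Anal. Appl. \textbf{43} (2022),
1382--1405.

\bibitem{KT} D. Kressner and C. Tobler, \emph{Low-rank tensor Krylov subspace
methods for parametrized linear systems}, SIAM J. Matrix Anal. Appl.
\textbf{32} (2011), 1288--1316.

\bibitem{Kur} P. K\"urschner, \emph{Inexact linear solves in the low-rank ADI
iteration for large Sylvester equations}, arXiv:2312.02891, 2023.

\bibitem{Mui} R. J. Muirhead, \emph{Aspects of Multivariate Statistical Theory},
Wiley, 1982.

\bibitem{NV} W. Niethammer and R. S. Varga, \emph{The analysis of $k$-step
iterative methods for linear systems from summability theory}, Numer. Math.
\textbf{41} (1983), 177--206.

\bibitem{PSS} D. Palitta, M. Schweitzer, and V. Simoncini, \emph{Sketched and
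truncated polynomial Krylov subspace methods: matrix Sylvester equations}, Math.
Comp. \textbf{94} (2025); arXiv:2311.16019.

\bibitem{Pau} V. Paulsen, \emph{Completely Bounded Maps and Operator Algebras},
Cambridge University Press, 2002.

\bibitem{Riv} T. J. Rivlin, \emph{Chebyshev Polynomials}, 2nd ed., Wiley, 1990.

\bibitem{Sha} O. Shamir, \emph{A simple complexity lower bound for solving
$Ax=b$}, arXiv:2609.10874, 2026.

\bibitem{Sim} V. Simoncini, \emph{Computational methods for linear matrix
equations}, SIAM Rev. \textbf{58} (2016), 377--441.

\bibitem{SS} V. Simoncini and D. B. Szyld, \emph{Theory of inexact Krylov
subspace methods and applications to scientific computing}, SIAM J. Sci. Comput.
\textbf{25} (2003), 454--477.

\bibitem{Sog} T. Sogabe, T. Hoshi, S.-L. Zhang, and T. Fujiwara, \emph{Solution
of generalized shifted linear systems with complex symmetric matrices}, J.
Comput. Phys. \textbf{231} (2012), 5669--5684.

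\bibitem{Tre} L. N. Trefethen, \emph{Approximation Theory and Approximation
Practice}, SIAM, 2013.

\end{thebibliography}

\end{document}
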